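# EXACTLY BROWNIAN ERRORS FOR SEQUENTIAL FIXED-WIDTH CONFIDENCE BANDS UNDER RIGHT CENSORING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when a stream of right-censored lifetimes admits a randomised sequential estimator of the cumulative hazard on $[0,1]$ whose error is *exactly* $\sigma$ times a Brownian motion. Censoring is independent, its law is unknown, and complete follow-up has positive probability. For a known class of hazards, compact in the uniform norm and bounded away from zero, such an estimator exists if and only if the class is a Gaussian continuity set. For Hölder balls this means smoothness $s>1/2$. At interior points of these balls we find a second transition, at $s=1$. For $s>1$ the optimal sample size satisfies $\sigma^2N\to c_*$ in probability as $\sigma\to0$, with an explicit constant. For $1/2<s<1$ its quantiles have the larger order $\sigma^{-2s/(2s-1)}$. At $s=1$ our bounds differ by about $\sqrt{\log(1/\sigma)}$. In all these cases $\mathbb E\sqrt N=\infty$. The estimators give fixed-width bands with exactly nominal coverage at every width.

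**MSC (2020):** 62L12; 62N02; 62B15; 62G15; 60G15.

**Key words:** sequential estimation, fixed-width confidence bands, right-censoring, Gaussian white noise, comparison of experiments, Bernoulli factory.

## 1. Introduction

A fixed-width procedure in the style of Chow and Robbins [7] samples until a normal approximation indicates that the required precision has been reached. Its coverage is only as accurate as that approximation. Boltaeva [2] studies such a procedure for right-censored streams, and leaves open both the size of the coverage error and a nonparametric treatment of the information. For a normal mean, Stein [20] removed the approximation altogether, by choosing the sample size so that the error has a known law. We ask how far this can be taken under censoring. The Nelson–Aalen error is asymptotically a time-changed Brownian motion [1, 3]. Can sequential sampling make the error of an entire estimated curve exactly Brownian? If so, a censored stream becomes a Gaussian white noise observation of the hazard, and every white noise procedure keeps its finite-sample properties.

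**Related work.** Density estimation and Poisson intensity estimation are asymptotically equivalent to white noise over Hölder balls with $s>1/2$ [17, 4]. The threshold is sharp [5], and rates for the Le Cam distance are given in [18]. These reductions are approximate, as is the coverage of the sequential Nelson–Aalen confidence sets of [11]. Exact simulation with an unknown parameter is the subject of Bernoulli factories [13, 16]. Closest to our question, Li and Liu [14] compare experiments under sequential sampling through Kullback–Leibler divergences, and bound the expected cost of exact reproduction sharply to first order. In our problem the ratios of these divergences are bounded, yet the expected cost is infinite and exact reproduction may be impossible. To our knowledge, no exact reduction of a nonparametric lifetime or density model to white noise has been published.

We work with independent censoring, a positive probability of complete follow-up, and a known compact class of hazards bounded away from zero. Our contributions are: **(i)** an exactly Brownian estimator exists if and only if the class is a Gaussian continuity set (Theorem 1); **(ii)** on Hölder balls with $s>1$, a family of procedures attains the optimal first-order sample size in probability at all interior hazards and all such censoring laws (Theorem 2); **(iii)** for $1/2<s<1$, exactness changes the order of the sample size at interior hazards, and we determine the new order (Theorem 3); **(iv)** at an interior point of any Hölder ball, no exact estimator has $\mathbb E\sqrt N<\infty$ (Theorem 4). The main construction is a truncated Hermite kernel that turns a Poisson count into a normal variable (Lemma 4).

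Section 2 states the model. Section 3 settles existence, and Section 4 determines the sample size. Section 5 treats bands, Section 6 gives an example, and Section 7 lists open problems. The longer proofs are in the Appendix.

## 2. Model, estimator, and assumptions

**Censoring model.** The lifetimes $X_i$ are i.i.d. with hazard $\lambda$ on $[0,1]$, and $\Lambda(t)=\int_0^t\lambda$. The censoring times $C_i\in[0,1]$ are i.i.d. with law $G$, independent of the lifetimes. We observe
$$Y_i=\min(X_i,C_i),\qquad \delta_i=\mathbf 1\{X_i\le C_i\},\qquad i=1,2,\dots$$
Put $H(t)=\mathbb P(Y_1\ge t)$. For a common $G$, the likelihood ratio of $\lambda'$ to $\lambda$ after $n$ observations is
$$L_n=\prod_{i\le n}\Big(\frac{\lambda'(Y_i)}{\lambda(Y_i)}\Big)^{\delta_i}\exp\Big\{-\int_0^{Y_i}(\lambda'-\lambda)\Big\}.\tag{1}$$
The Kullback–Leibler divergence per observation is $D_H(\lambda,\lambda')$, where
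$$D_w(\lambda,\lambda')=\int_0^1w(t)\,d(\lambda(t),\lambda'(t))\,dt,\qquad d(x,y)=x\log\frac xy-x+y.$$

### Regularity conditions

The following two conditions hold throughout.

**Assumption 1 (follow-up).** $G(\{1\})>0$. Otherwise $G$ is arbitrary and unknown.

**Assumption 2 (hazard class).** $\lambda$ lies in a known compact set $\Theta\subset C[0,1]$ whose members satisfy $0<a\le\lambda\le b$.

The main example is the Hölder ball
$$\Theta_s=\{\lambda:\ a\le\lambda\le b,\ \|\lambda\|_{C^s}\le R\},\qquad s>0,\quad a<\min(b,R).$$
For integer $s$ we require the derivative of order $s-1$ to be Lipschitz. A hazard is *interior* if all three defining inequalities are strict.

**Exact estimators.** A sequential estimator consists of a stopping time $N$ and a continuous function $\hat\Lambda$ computed from the first $N$ observations. Both may use independent randomisation. The estimator is *exact at level $\sigma>0$* if, for every $\lambda\in\Theta$ and every $G$, we have $N<\infty$ a.s. and
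$$(\hat\Lambda-\Lambda)/\sigma\ \text{ is a standard Brownian motion on }[0,1].$$
Our lower bounds use exactness at one $G$ only, so they also hold when $G$ is known.

Write $m=\sigma^{-2}$. Let $W$ be a Brownian motion, $W(f)=\int f\,dW$, and $\|\cdot\|$ the $L^2$ norm. Exactness says that $\sqrt m\,\hat\Lambda$ has the law $Q_\lambda$ of $\sqrt m\,\Lambda+W$. Its density with respect to Wiener measure is
$$q_\lambda(\omega)=\exp\{\sqrt m\,\omega(\lambda)-m\|\lambda\|^2/2\}.$$

The set $\Theta$ is a *Gaussian continuity set*, or GC-set [8], if $\lambda\mapsto W(\lambda)$ has a version with continuous paths on $\Theta$. Such sets are characterised by majorizing measures [21]. By compactness, the $L^2$ and uniform topologies agree on $\Theta$. We write $\varphi$ for the standard normal density, and $c,C$ for positive constants that may change from line to line.

## 3. Exact theory of the estimator

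**Removing the censoring law.** The first step adapts the Poisson property of record values [19], in the spirit of Efron's redistribution to the right [10].

**Lemma 1 (Poisson sampling).** Let $0=t_0<\dots<t_B=1$, and let the *exposure* $n(t)$ equal $n_j>0$ on $(t_{j-1},t_j]$. There is a rule, free of $(\lambda,G)$, that returns a Poisson process with intensity $n(t)\lambda(t)$. It stops as soon as, for every $j$, at least $\lceil n_j\rceil$ observations satisfy $Y_i\ge t_j$.

**Proof.** By thinning we may take the $n_j$ to be integers. Give block $j$ a pointer $u_j$, initially $t_{j-1}$. A new observation $(Y,\delta)$ acts on each unfinished block as follows.

- If $Y\ge t_j$, count one sweep and reset $u_j$ to $t_{j-1}$.
- If $u_j<Y<t_j$, move $u_j$ to $Y$, and record the point $Y$ if $\delta=1$.

A block is finished after $n_j$ sweeps.

Fix a measurable $f:[0,1]\to(0,1]$. Let $f_i$ equal $f$ on the intervals $(u_j,t_j)$ of the blocks unfinished before observation $i$, and equal $1$ elsewhere. By (1),
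$$f_i(Y_i)^{\delta_i}\exp\int_0^{Y_i}(1-f_i)\lambda$$
is the likelihood ratio of $f_i\lambda$ to $\lambda$, so its conditional mean is one. The pointers pass over almost every $t$ at most $n(t)$ times, and exactly $n(t)$ times by termination. The product of these ratios is therefore a bounded martingale, and optional stopping gives
$$\mathbb E\prod_{x\text{ recorded}}f(x)=\exp\Big\{-\int(1-f)\,n\lambda\Big\}.$$
This is the required generating functional. $\square$

If $\min_jn_j\to\infty$, the Glivenko–Cantelli theorem and $H(1)>0$ show that the rule uses
$$(1+o_P(1))\max_j n_j/H(t_j)\tag{2}$$
observations, uniformly over partitions. Successive calls always use fresh observations.

**Simulators.** Suppose $\Theta$ is a GC-set, and take the version of $q_\lambda(\omega)$ that is continuous in $\lambda$. A *simulator* reads finitely many Poisson processes with prescribed exposures, and either returns a path or fails. Let $a_\lambda$ be the subprobability density of its output. The simulator is *dominated* if, for almost every $\omega$, the map $\lambda\mapsto a_\lambda(\omega)$ is continuous and $a_\lambda(\omega)\le q_\lambda(\omega)$ on $\Theta$.

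**Lemma 2 (completion).** Let $\Theta$ be a GC-set and $0<\eta<1$. Given a dominated simulator, there is an exact estimator that runs it, discards its output with probability $\eta$, and samples further only if no output is retained.

**Proof.** *Step 1 (coins).* We follow the idea of [13]. Given a Poisson process with constant exposure $n$, take a finite $1/n$-net of $\Theta$. Let $\hat\lambda_n$ be the member whose primitive is closest in $L^2$ to the counting function divided by $n$. The latter has mean squared $L^2$ error at most $b/n$, and $\lambda\mapsto\Lambda$ has a uniformly continuous inverse on the image of $\Theta$. Hence $\|\hat\lambda_n-\lambda\|_\infty\to0$ in probability, uniformly on $\Theta$.

For continuous $f:\Theta\to(0,1)$, the functions $B_nf(\lambda)=\mathbb E_\lambda f(\hat\lambda_n)$ are thus continuous and converge uniformly to $f$. Put $f_0=f$ and $f_i=2f_{i-1}-B_{n_i}f_{i-1}$, where $n_i$ is the least positive integer making $0<f_i<1$ on $\Theta$. Then
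$$f=\sum_{i\ge1}2^{-i}B_{n_i}f_{i-1}.$$
Choose $i$ with probability $2^{-i}$, and declare heads with probability $f_{i-1}(\hat\lambda_{n_i})$. Heads has probability exactly $f(\lambda)$. The construction is measurable in $f\in C(\Theta)$.

*Step 2 (rejection).* By Fernique's theorem, $\bar q=\sup_\lambda q_\lambda$ is integrable. Put $r_\lambda=q_\lambda-(1-\eta)a_\lambda>0$. Propose $\omega$ with density proportional to $\bar q$, accept it with probability $r_\lambda(\omega)/(2\bar q(\omega))$ using Step 1, and repeat until acceptance. This ends a.s., with output density $r_\lambda/\int r_\lambda$. It is invoked with probability $\int r_\lambda$, so the overall output density is $(1-\eta)a_\lambda+r_\lambda=q_\lambda$. $\square$

### Existence

The next bound is the obstruction to exactness. The infimum lies inside the expectation, so the alternative hazard may depend on the output.

**Lemma 3 (a bound on early stopping).** Consider an exact estimator. Let $\lambda\in\Theta$, and let $\mathcal F$ be countable with $\lambda+\mathcal F\subset\Theta$. Then, for $n>0$,
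$$\mathbb P_\lambda(N\le n)\le\mathbb E\inf_{f\in\mathcal F}\exp\{\sqrt m\,W(f)+(1+a^{-1})\,n\|f\|_\infty\}.\tag{3}$$
If $\Theta=\Theta_s$ and $\lambda$ is interior, there are $c>0$ and $C_1\ge1$, depending only on $\Theta$ and $\lambda$, such that for all integers $K\ge m$,
$$\mathbb P_\lambda(N\le n)\le\exp\big\{-cK^{-s}\big(\tfrac14\sqrt{mK}-C_1n\big)\big\}.\tag{4}$$

**Proof.** Let $a^n_\lambda\le q_\lambda$ be the density of the output on $\{N\le n\}$. By (1), almost everywhere and for all $f\in\mathcal F$,
$$e^{-(1+1/a)n\|f\|_\infty}a^n_\lambda\le a^n_{\lambda+f}\le q_{\lambda+f}.$$
Under $Q_\lambda$, the ratio $q_{\lambda+f}/q_\lambda$ equals $\exp\{\sqrt mW(f)-m\|f\|^2/2\}$. Bound $a_\lambda^n/q_\lambda$ by the resulting infimum over $f$ and integrate with respect to $Q_\lambda$. This gives (3).

Fix a smooth $\psi$ supported in $(0,1)$ with $\|\psi\|=1$. For small $c\le1$, independent of $K$, all the functions $f(t)=cK^{-s}\sum_{j=0}^{K-1}\pm\psi(Kt-j)$ satisfy $\lambda+f\in\Theta_s$. For this family,
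$$\inf_f\sqrt mW(f)=-v\sum_j|Z_j|,\qquad v=c\sqrt mK^{-s-1/2}\le1,$$
with independent standard normal $Z_j$. Also $\mathbb Ee^{-v|Z|}\le1-v\sqrt{2/\pi}+v^2/2\le e^{-v/4}$. Hence (4) holds with $C_1=(1+a^{-1})\|\psi\|_\infty$. $\square$

**Theorem 1 (existence).** Under Assumptions 1–2, the following are equivalent: (i) an exact estimator exists for some $\sigma$; (ii) one exists for every $\sigma$; (iii) $\Theta$ is a GC-set. For $\Theta_s$ they hold if and only if $s>1/2$.

**Proof.** Lemma 2, applied to the simulator that always fails, shows that (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). Take a separable version of $W(\cdot)$ on $\Theta$, with countable separating set $\Theta'$. Fix $\lambda$ and put
$$I_\rho=\inf\{W(\lambda'-\lambda):\lambda'\in\Theta'\cup\{\lambda\},\ \|\lambda'-\lambda\|_\infty\le\rho\}.$$
As $\rho\downarrow0$, $I_\rho$ increases to some $I\le0$, and (3) gives $\mathbb P_\lambda(N\le n)\le\mathbb Ee^{\sqrt mI}$. Letting $n\to\infty$ shows that $I=0$ a.s. By symmetry the same holds for the supremum. Thus $W(\cdot)$ is a.s. continuous at each fixed point.

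The Itô–Nisio theorem [12], [15, Sec. 5.3] states that a separable, mean-square continuous Gaussian process on a compact metric space has a deterministic oscillation function, a.s. simultaneously at all points. Here that function vanishes, which proves (iii).

Finally, let $\psi_{\ell i}$ be the orthonormal Haar functions, with supports of length $2^{-\ell}$. On $\Theta_s$,
$$\theta_{\ell i}:=\int\lambda\psi_{\ell i}\quad\text{satisfies}\quad|\theta_{\ell i}|\le C2^{-\ell((s\wedge1)+1/2)}.\tag{5}$$
If $s>1/2$, the Haar series of $W(\lambda)$ therefore converges uniformly a.s., and (iii) holds. If $s\le1/2$, letting $K\to\infty$ in (4) gives $\mathbb P_\lambda(N\le n)\le e^{-c\sqrt m/4}$ for every $n$. This contradicts (i). $\square$

### From a Poisson count to a normal variable

Let $\mathrm{He}_k$ be the monic Hermite polynomials, so that $\mathrm{He}_{k+1}(y)=y\,\mathrm{He}_k(y)-k\,\mathrm{He}_{k-1}(y)$ and $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$. If $k$ is Poisson with mean $Mu$, their generating function shows that $\varphi(z)\mathrm{He}_k(z+M)/M^k$ is the classical unbiased estimator of $\varphi(z-u)$. It takes negative values. The point of the next lemma is that a rectangular truncation is nonnegative and satisfies both marginal inequalities exactly.

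**Lemma 4 (Hermite kernel).** Let $0<U\le M$ and $k_0=\lfloor U^2\rfloor$, and put
$$\mathcal K(k,z)=\varphi(z)\,\frac{\mathrm{He}_k(z+M)}{M^k}\,\mathbf 1\{k\le k_0,\ z\ge2U-M\}.$$
Let $\mathbb E_u$ denote expectation over a Poisson variable $k$ with mean $Mu$.

(a) $\mathcal K\ge0$, and $\int\mathcal K(k,z)\,dz\le1$ for every $k$.

(b) $\mathbb E_u\mathcal K(k,z)\le\varphi(z-u)$ for all $z$ and all $u\in[0,U]$.

(c) If $u\ge0$, $r\ge1$, $u-r\ge2U-M$ and $M(u+2r)\le k_0$, then
$$1-\mathbb E_u\int\mathcal K(k,z)\,dz\le2(1+M)e^{-r^2/2}.$$

**Proof.** For $y\ge2U$, the ratios $\tau_k=\mathrm{He}_{k+1}(y)/\mathrm{He}_k(y)$ satisfy $\tau_0=y$ and $\tau_k=y-k/\tau_{k-1}$. Since $k_0\le y^2/4$, induction gives
$$y/2\le\tau_k\le y\qquad(0\le k\le k_0).\tag{6}$$
In particular $\mathcal K\ge0$.

(a) The case $k=0$ is clear. For $1\le k\le k_0$, put $I_k(v)=\int_{2U}^\infty\varphi(y-v)\mathrm{He}_k(y)\,dy$. Integration by parts gives
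$$I_k=vI_{k-1}+\varphi(2U-v)\mathrm{He}_{k-1}(2U),\qquad I_k'=kI_{k-1}+\varphi(2U-v)\mathrm{He}_k(2U).$$
Consequently
$$(v^{-k}I_k)'=v^{-k-1}\varphi(2U-v)\{v\,\mathrm{He}_k(2U)-k\,\mathrm{He}_{k-1}(2U)\},$$
which is nonnegative for $v\ge U$ by (6). Since $v^{-k}I_k(v)\to1$ as $v\to\infty$, the row mass $M^{-k}I_k(M)$ is at most one.

(b) For $y=z+M\ge2U$, put
$$\pi_k(v)=\mathrm{He}_k(y)\frac{v^k}{k!}e^{-yv+v^2/2},\qquad F=\sum_{k\le k_0}\pi_k.$$
Then $\mathbb E_u\mathcal K(k,z)=\varphi(z-u)F(u)$ and $F(0)=1$. On differentiating, the three-term recurrence cancels all but the boundary terms:
$$F'(v)=-\pi_{k_0}(v)(\tau_{k_0}-v).\tag{7}$$
By (6), $F$ is nonincreasing on $[0,U]$.

(c) The hypotheses give $u+r\le U^2/M\le U$. Let $|z-u|\le r$, so that $2U\le y\le M+u+r\le2M$. For $0<v\le u+r$ we have $v(y-v)\le M(u+r)$, because $(u+r-v)(M-v)\ge0$. Hence
$$(\log\pi_{k_0})'(v)=\frac{k_0-v(y-v)}v\ge\frac{Mr}v\ge r.$$
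Since $\pi_{k_0}(u+r)\le F(u+r)\le1$, it follows that $\pi_{k_0}(v)\le e^{-r(u+r-v)}$. Integrating (7) yields $1-F(u)\le2Me^{-r^2}$. The set $|z-u|>r$ has normal mass at most $2e^{-r^2/2}$. $\square$

## 4. Sequential procedure and stopping-time efficiency

From now on $\Theta=\Theta_s$ with $s>1/2$, and limits are taken as $m\to\infty$.

**Coarse and fine coordinates.** Divide $[0,1]$ into $K=2^J$ cells of length $h=1/K$, and let $\bar\lambda_j$ be the cell averages. A path is determined by its cell increments divided by $\sqrt h$, denoted $z_j$, together with its Haar coordinates $\zeta_{\ell i}$ for $\ell\ge J$. Under $Q_\lambda$ these are independent, with
$$z_j\sim\mathcal N(u_j,1),\quad u_j=\sqrt{mh}\,\bar\lambda_j,\qquad\zeta_{\ell i}\sim\mathcal N(\sqrt m\,\theta_{\ell i},1).$$
Independent dominated simulators for $z$ and for $\zeta$ thus combine into one for the path.

A cell with exposure $n$ has a Poisson count with mean $Mu_j$, where $M=n/\sqrt{mK}$. We simulate $z$ by applying Lemma 4 in every cell, and fail if any cell fails. With constant exposure, take $U=M/4$ and $r=M/64$. If $r\ge\max(1,b\sqrt{m/K})$, all hypotheses of Lemma 4 hold throughout $\Theta$. The simulator is then dominated, with failure probability at most
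$$2K(1+M)e^{-M^2/8192}.\tag{8}$$

**Lemma 5 (fine coordinates).** Put $\Delta=m\sup_\Theta\sum_{\ell\ge J,\,i}\theta_{\ell i}^2$, so that $\Delta\le CmK^{-2(s\wedge1)}$ by (5).

(a) For $s\ge1$, there is a dominated simulator for $\zeta$ that uses no data and fails with probability at most $C\sqrt mK^{-1/2-\beta}+\Delta$. Here $\beta=0$ if $s=1$, and $\beta=\min\{1/4,(s-1)/2\}$ if $s>1$.

(b) For $1/2<s<1$, $L>J$ and $n\ge9\sqrt{m2^L}$, there is a dominated simulator for $\zeta$ with constant exposure $n$ and failure probability at most
$$C\sqrt m\,\{2^{L(1/2-s)}+nK^{-1/2-s}\}+\Delta+(e^\Delta-1)^{1/2}.$$

To reach the optimal constant, we tune the kernel to a pilot value $\lambda^\circ$ while keeping domination on all of $\Theta$.

**Proposition 1 (tuned simulator).** Let $s>1$ and $p\in\mathbb N$. There are $\rho>0$, $m_0$ and $e_m\to0$, depending only on $\Theta$ and $p$, with the following property. Let $\lambda^\circ\in\Theta$, and let $w\le2bp$ be constant on dyadic blocks of length $2^{-p}$. Suppose that
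$$w\ge(1+\tfrac1p)\lambda^\circ,\qquad D_w(\lambda^\circ,\lambda')\ge(1+\tfrac1p)\,\tfrac12\|\lambda^\circ-\lambda'\|^2\quad\text{for all }\lambda'\in\Theta.\tag{9}$$
Then for $m\ge m_0$ there is a dominated simulator with exposure $mw$ that fails with probability at most $e_m$ whenever $\|\lambda-\lambda^\circ\|_\infty\le\rho$.

**The procedure for $s>1$.** Let $p=p(m)\to\infty$ so slowly that $m\ge m_0$, $e_m\le1/p$, and the pilot in step 1 has error at most $\rho$ with probability at least $1-1/p$, uniformly on $\Theta$. For small $m$, use the estimator of Theorem 1 instead.

1. With exposure $\lceil\sqrt m\rceil$, compute the estimate $\lambda^\circ$ from Step 1 of the proof of Lemma 2.
2. Take $\lceil\sqrt m\rceil$ further observations. On each dyadic block $(t_{j-1},t_j]$ of length $2^{-p}$, let $\hat H$ be the larger of $1/p$ and the empirical frequency of $\{Y\ge t_j\}$.
3. Put $w=(1+1/p)\,\hat c\,\hat H$, where
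$$\hat c=\max\Big\{\sup_t\frac{\lambda^\circ(t)}{\hat H(t)},\ \sup_{\lambda'\in\Theta\setminus\{\lambda^\circ\}}\frac{\|\lambda^\circ-\lambda'\|^2}{2D_{\hat H}(\lambda^\circ,\lambda')}\Big\}.$$
4. Run the simulator of Proposition 1, and complete it by Lemma 2 with $\eta=1/m$.

Condition (9) holds by construction. Since $d(x,y)\ge(x-y)^2/(2b)$ on $[a,b]^2$, we have $\hat c\le bp$ and $w\le2bp$. The pilot takes finitely many values, and the estimator is exact conditionally on each of them. It is therefore exact.

### Efficiency of the stopping time

Define
$$c_*=c_*(\lambda,G)=\sup_{\lambda'\in\Theta\setminus\{\lambda\}}\frac{\|\lambda-\lambda'\|^2}{2D_H(\lambda,\lambda')}.$$
For interior $\lambda$,
$$\sup_t\lambda(t)/H(t)\le c_*\le b/H(1).\tag{10}$$
The upper bound follows from the inequality for $d$ above. For the lower bound, perturb $\lambda$ by small smooth bumps just to the left of $t>0$, and use the left continuity of $H$.

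**Theorem 2 (smooth hazards).** Let $\lambda$ be interior and let $G$ satisfy Assumption 1.

(i) For $s>1/2$, every family of exact estimators has $\mathbb P(N\le c'm)\to0$ for each $c'<c_*$.

(ii) For $s>1$, the procedure above has $N/m\to c_*$ in probability.

**Proof.** (i) Choose $\lambda'$, $\beta_1$ and $\beta_2$ with $c'D_H(\lambda,\lambda')<\beta_1<\beta_2<\|\lambda-\lambda'\|^2/2$. Let $n=\lfloor c'm\rfloor$, let $\omega$ be the output, and put
$$A=\{N\le n,\ L_n\ge e^{-\beta_1m},\ q_{\lambda'}(\omega)/q_\lambda(\omega)\le e^{-\beta_2m}\}.$$
Under $\lambda$, the second condition has probability tending to one by the law of large numbers, and the third does by exactness. Exactness under $\lambda'$ gives
$$e^{-\beta_1m}\,\mathbb P_\lambda(A)\le\mathbb P_{\lambda'}(A)\le e^{-\beta_2m}.$$
Thus $\mathbb P_\lambda(A)\to0$, which proves (i).

(ii) We first show that $\hat c\le c_*+o_P(1)$. Passing to subsequences, we may assume that a.s. $\lambda^\circ\to\lambda$ uniformly and $\max_j|\hat H(t_j)-H(t_j)|\to0$. Then $\hat H\to H$ almost everywhere. By uniform continuity of $\lambda$ and (10),
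$$\limsup\ \sup_t\lambda^\circ/\hat H\le\sup_t\lambda/H\le c_*.$$
Now take near-maximisers $\lambda'_m$ of the second supremum in $\hat c$, and a subsequence converging uniformly to some $\lambda'\in\Theta$. If $\lambda'\ne\lambda$, the ratio converges to a value at most $c_*$. If $\lambda'=\lambda$, then $d(\lambda^\circ,\lambda'_m)=(1+o(1))(\lambda^\circ-\lambda'_m)^2/(2\lambda^\circ)$ uniformly, so the ratio is at most $(1+o(1))\sup_t\lambda^\circ/\hat H$. This proves the claim.

The pilot costs $O_P(\sqrt m)$ observations. By (2), the simulator costs at most $(c_*+o_P(1))m$. Further sampling has probability at most $2/p+1/m\to0$. Combine this with (i). $\square$

Below $s=1$ the constant $c_*$ is still finite, but it no longer governs the sample size.

**Theorem 3 (rough hazards).** (i) Let $1/2<s<1$, $\nu=m^{s/(2s-1)}$ and $x\ge1$. For $m\ge1$, every exact estimator satisfies
$$\mathbb P(N>x\nu)\ge1-\exp(-c\,x^{1-2s})$$
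at every interior $\lambda$ and every $G$, where $c=c(\Theta,\lambda)>0$. Conversely, for each $x$ there are exact estimators such that, for all $\lambda\in\Theta$ and all $G$,
$$\limsup_{m\to\infty}\mathbb P\big(N>x\nu/H(1)\big)\le C\,x^{1-2s},\qquad C=C(\Theta).$$

(ii) Let $s=1$ and $A_m\to\infty$. There are exact estimators with $\mathbb P(N>A_m\,m\sqrt{\log m})\to0$ for all $\lambda\in\Theta$ and all $G$.

**Proof.** (i) In (4), take $n=x\nu\ge m$ and $K=\lceil64C_1^2n^2/m\rceil$. The exponent is at most
$$-cC_1nK^{-s}\le-c'm^sn^{1-2s}=-c'x^{1-2s}.$$

For the converse, use two independent Poisson processes, each with exposure $n=x\nu/3$. Let $L$ be the largest integer with $9\sqrt{m2^L}\le n$, and let $K$ be the largest power of two not exceeding $2^L/\log^2m$. Then
$$2^L\asymp x^2m^{1/(2s-1)},\qquad M\asymp\log m,\qquad m/K\to0.$$
Use the first process for $z$. Its failure probability (8) tends to zero.

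Use the second process in Lemma 5(b). Here $\Delta\to0$ and $\sqrt m\,2^{L(1/2-s)}\asymp x^{1-2s}$. The ratio of $nK^{-1/2-s}$ to $2^{L(1/2-s)}$ is of order $(m/n)(\log m)^{2s+1}$, which tends to zero because $s<1$. Now apply Lemma 2 with $\eta=1/m$, and use (2).

(ii) We may assume $A_m\le m$. Take exposure $n=m\sqrt{A_m\log m}$ and $K\asymp m\sqrt{A_m}$. Then $M^2\asymp\sqrt{A_m}\log m$ and $m/K\to0$, so both (8) and the bound of Lemma 5(a) tend to zero. Apply Lemma 2 and (2). $\square$

**Remark 1 (exactness causes the transition at $s=1$).** For any $s>1/2$, take $K\asymp m/\log^2m$ and exposure $64bm$. Simulate $z$ as in (8), return an arbitrary path on failure, and use pure noise for $\zeta$. The output is within $o(1)+\sqrt\Delta=o(1)$ of $Q_\lambda$ in total variation, at cost $O_P(m)$. Thus an asymptotically Brownian error has linear cost for all $s>1/2$, whereas an exactly Brownian error does not when $s<1$.

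Chow–Robbins efficiency usually holds in mean as well. Here it cannot.

**Theorem 4 (no moment of order one half).** For every $s>1/2$ and $\sigma>0$, every exact estimator on $\Theta_s$ has $\mathbb E\sqrt N=\infty$ at every interior $\lambda$ and every $G$.

## 5. Coverage of the fixed-width band

Fix $\gamma\in(0,1)$, and let $a_\gamma$ be the $\gamma$-quantile of $\sup_{[0,1]}|W|$.

**Corollary 1 (exact band).** Under Assumptions 1–2, let $\Theta$ be a GC-set. For $\varepsilon>0$, run an exact estimator with $\sigma=\varepsilon/a_\gamma$. Then, for every $\lambda\in\Theta$ and every $G$,
$$\mathbb P\{|\hat\Lambda(t)-\Lambda(t)|\le\varepsilon\text{ for all }t\in[0,1]\}=\gamma.$$
The band $[e^{-\hat\Lambda-\varepsilon},e^{-\hat\Lambda+\varepsilon}]$ covers the survival function with the same probability. On $\Theta_s$ with $s>1$, the procedure of Section 4 has $\varepsilon^2N\to a_\gamma^2c_*$ in probability at interior hazards.

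**Proof.** The event is $\{\sup|W|\le a_\gamma\}$. The last claim is Theorem 2(ii). $\square$

**Remark 2 (other procedures).** The output satisfies $d\hat\Lambda=\lambda\,dt+\sigma\,dW$ exactly. Every estimator, test or confidence set for that model can be applied to it, with unchanged law on $\Theta$. Examples are kernel estimators of the hazard and the multiscale tests of [9]. Our lower bounds concern this full reduction. They do not apply to a band that is only required to have coverage $\gamma$.

## 6. Example and practical guidance

**The constant.** The ratio $(y-x)^2/(2d(x,y))$ increases in $y$, because
$$d(x,y)=(y-x)^2\int_0^1\frac{(1-v)\,x}{(x+v(y-x))^2}\,dv.$$
For a constant hazard $\lambda_0>a$ with $b=2\lambda_0$, this gives
$$c_*\le\frac{\lambda_0}{2(1-\log2)H(1)}\approx1.63\,\frac{\lambda_0}{H(1)}.$$
Alternatives that equal $b$ on a short interval near $1$ show that the bound is approached as $R\to\infty$. Infinitesimal perturbations alone would give $\lambda_0/H(1)$, so distant hazards affect even the first-order cost.

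**Practical guidance.** The smoothness assumed for the class determines the order of the cost, even when the true hazard is constant. With $s=3/4$ the order is $\varepsilon^{-3}$, and with $s=2$ it is $\varepsilon^{-2}$. In view of Theorem 4, a study needs a cap on its size. Imposing a cap $n$ changes the output law by at most $\mathbb P(N>n)$ in total variation. For the procedure of Section 4, this tends to zero at interior hazards if $n=c'm$ with $c'>c_*$. We make no claim about running time or memory, and the completion step is mainly an existence device.

## 7. Discussion and open problems

The two thresholds have a common source. At resolution $K$, a fixed Hölder perturbation changes the white noise log-likelihood by about $\sqrt mK^{-s}$, and approximate equivalence needs only this to be small. Exactness must also withstand the perturbation best aligned with the realised noise, whose effect is $\sqrt mK^{1/2-s}$. That quantity tends to zero with $K$ only if $s>1/2$, and it becomes small at $K\approx m^{1/(2s-1)}$. Reproducing resolution $K$ takes about $\sqrt{mK}$ observations, which exceeds $m$ precisely when $s<1$.

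**Open problems.** (i) Decide whether cost $O_P(m)$ is possible at $s=1$. (ii) Find the best tail of $N$ at fixed $\sigma$. (iii) Express the cost for a general GC-set through its geometry. (iv) Treat Cox and accelerated-failure-time models with covariate-dependent censoring.

## 8. Conclusion

Under Assumptions 1–2, sequential sampling turns a censored stream into exact Gaussian white noise precisely when the hazard class is a GC-set. At interior points of Hölder balls, the optimal cost is asymptotically $c_*\sigma^{-2}$ in probability for $s>1$, and its quantiles have order $\sigma^{-2s/(2s-1)}$ for $1/2<s<1$. The expected cost is infinite in both regimes. The resulting bands have exactly nominal coverage without knowledge of the censoring law.

### Appendix: Proofs

*Fine coordinates (Lemma 5).* Densities are taken with respect to the law of independent standard normal $\zeta_{\ell i}$, $\ell\ge J$, and $\mathbb E_0$ denotes expectation under that law. The target density is at least $\exp\{\sqrt m\sum\theta_{\ell i}\zeta_{\ell i}-\Delta\}$.

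(a) Put $T=\sqrt m\sup_\Theta|\sum\theta_{\ell i}\zeta_{\ell i}|$. Draw standard normal $\zeta$ and retain it with probability $e^{-T-\Delta}$. This simulator is dominated, and fails with probability at most $\mathbb E_0T+\Delta$. For $s=1$, (5) gives $\mathbb E_0T\le C\sqrt{m/K}$.

For $s>1$, the mean value theorem shows that $\theta_{\ell i}$ equals $-2^{-3\ell/2-2}$ times the derivative of $\lambda$ at a point in the support of $\psi_{\ell i}$. Split level $\ell$ into groups of $2^{\lfloor\ell/2\rfloor}$ consecutive indices. The derivative is uniformly bounded, and varies by at most $C2^{-\beta\ell}$ within a group. Hence
$$\sup_\Theta\Big|\sum_i\theta_{\ell i}\zeta_{\ell i}\Big|\le C2^{-3\ell/2}\Big\{\sum_{\text{groups}}\Big|\sum_{i\in\text{group}}\zeta_{\ell i}\Big|+2^{-\beta\ell}\sum_i|\zeta_{\ell i}|\Big\}.$$
The expectation of the right side is at most $C2^{-\ell(1/2+\beta)}$. Sum over $\ell\ge J$.

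(b) Let $\tilde\zeta_{\ell i}$ be $\zeta_{\ell i}$ clipped to $[-(L-\ell)_+,(L-\ell)_+]$, and define
$$g_\zeta=\frac{\sqrt m}n\sum_{\ell\ge J,\,i}\tilde\zeta_{\ell i}\psi_{\ell i}.$$
Since $\sum_{j\ge1}j2^{-j/2}<9$, we have $|g_\zeta|\le1$. Given the Poisson process, draw $\zeta$ with density $\prod(1+g_\zeta(x))$, where the product is over points $x$ that are alone in their cell. This is a probability density, because the clipped variables are centred and different cells involve disjoint sets of coordinates.

Averaging over the Poisson process gives the density
$$P_\lambda(\zeta)=\prod_{j=1}^K(1+p_jV_j),\qquad p_j=e^{-nh\bar\lambda_j},\quad V_j=\sqrt m\sum_{(\ell,i)\text{ in cell }j}\theta_{\ell i}\tilde\zeta_{\ell i}.$$
It is continuous in $\lambda$. Its factors are nonnegative, so $P_\lambda\le\exp\sum_jp_jV_j$. By (5) and $1-p_j\le nb/K$,
$$\sum_jp_jV_j-\sqrt m\sum\theta_{\ell i}\zeta_{\ell i}\le T:=C\sqrt m\sum_{\ell\ge J,\,i}2^{-\ell(s+1/2)}\Big\{|\zeta_{\ell i}-\tilde\zeta_{\ell i}|+\frac{nb}K|\zeta_{\ell i}|\Big\}.$$
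The variable $T$ does not depend on $\lambda$. Retaining $\zeta$ with probability $e^{-T-\Delta}$ therefore gives a dominated simulator.

Since $\mathbb E_0|\zeta_{\ell i}-\tilde\zeta_{\ell i}|\le e^{-(L-\ell)_+^2/2}$, we have
$$\mathbb E_0T\le C\sqrt m\{2^{L(1/2-s)}+nK^{-1/2-s}\}.$$
Also $\mathbb E_0P_\lambda^2=\prod_j(1+p_j^2\,\mathbb E_0V_j^2)\le e^\Delta$, so $\mathbb E_0|P_\lambda-1|\le(e^\Delta-1)^{1/2}$. The failure probability is at most $\mathbb E_0T+\Delta+\mathbb E_0|P_\lambda-1|$. $\square$

*Tuned simulator (Proposition 1).* All constants depend only on $\Theta$ and $p$. Let $K$ be the largest power of two not exceeding $m/\log^2m$. For large $m$ the cells refine the blocks of $w$. Lemma 5(a) supplies $\zeta$ with failure probability tending to zero, so it remains to simulate $z$.

*Step 1 (nearby hazards).* Let $x_j$ be the average of $\lambda^\circ$ on cell $j$, and $w_j$ the value of $w$ there. Let $v_j$ be the midpoint of $\sqrt{w_jx_j}$ and $(w_j+x_j)/2$. Since $w_j\ge(1+1/p)x_j$, compactness gives $\rho_0>0$ with
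$$v_j^2/w_j-x_j\ge4\rho_0,\qquad x_j-(2v_j-w_j)\ge4\rho_0.$$
As $v_j<w_j$, also $v_j-x_j\ge4\rho_0$. Apply Lemma 4 to the count $k_j$ in cell $j$, with
$$M_j=\sqrt{mh}\,w_j,\qquad U_j=\sqrt{mh}\,v_j,\qquad r=\sqrt{mh}\,\rho_0.$$
Call a hazard in $\Theta$ *near* if it lies within $\rho_0$ of $\lambda^\circ$ in uniform norm, and *far* otherwise. For large $m$, all hypotheses of Lemma 4 hold at near hazards. At these the product kernel is dominated. Its failure probability is at most $CK\sqrt{mh}\,e^{-\rho_0^2mh/2}$, which tends to zero because $mh\ge\log^2m$.

*Step 2 (far hazards).* Let $p_\lambda(k)$ be the joint mass function of the counts, and $g_\lambda(z)$ the target density of $z$. Retain the output only if $(k,z)$ lies in the closed set
$$E=\Big\{(k,z):\frac{p_{\lambda'}(k)}{p_{\lambda^\circ}(k)}\le\frac{g_{\lambda'}(z)}{g_{\lambda^\circ}(z)}\text{ for every far }\lambda'\Big\}.$$
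This preserves domination at near hazards. Write $\mathcal K$ for the product kernel. For far $\lambda'$, domination at $\lambda^\circ$ gives
$$\sum_kp_{\lambda'}(k)\mathcal K(k,z)\mathbf 1_E\le\frac{g_{\lambda'}(z)}{g_{\lambda^\circ}(z)}\sum_kp_{\lambda^\circ}(k)\mathcal K(k,z)\le g_{\lambda'}(z).$$
The output density is a finite sum of continuous functions of the hazard. Hence the simulator is dominated on all of $\Theta$.

*Step 3 (the restriction rarely matters).* By compactness there is $\kappa>0$ such that $\|\lambda'-\lambda^\circ\|^2\ge\kappa$ for all far $\lambda'$. Let $x_j'$ be the cell averages of $\lambda'$. The logarithm of the right side of the inequality defining $E$, minus the logarithm of its left side, equals
$$mh\sum_j\Big\{w_jd(x_j,x_j')-\frac{(x_j-x_j')^2}2\Big\}+\sqrt{mh}\sum_j(z_j-\sqrt{mh}\,x_j)(x_j'-x_j)-\sum_j(k_j-mhw_jx_j)\log\frac{x_j'}{x_j}.$$
By (9) and the uniform Lipschitz bound on $\Theta$, the first term is at least $m\{\kappa/(2p)-Ch\}$.

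Suppose the true hazard satisfies $\|\lambda-\lambda^\circ\|_\infty\le\rho\le\rho_0$. Uniformly in $\lambda'$, the other two terms are bounded in absolute value by $C\rho m+C\xi$, where
$$\xi=\sum_j\{\sqrt{mh}\,|z_j-u_j|+|k_j-M_ju_j|\}.$$
By Step 1, the law of $z$ on the event of success is dominated by $g_\lambda$. Hence
$$\mathbb E[\xi;\text{ success}]\le CK\sqrt{mh}=Cm/\sqrt{mh}=o(m).$$
Choose $\rho$ with $C\rho\le\kappa/(4p)$. By Markov's inequality, the probability of success outside $E$ tends to zero uniformly. $\square$

*No moment of order one half (Theorem 4).* Suppose $\mathbb E_\lambda\sqrt N<\infty$. With $\psi$ as in Lemma 3 and $0<h<1$, put $f(t)=\psi(t/h)$. Then $\|f\|^2=h$, and $\lambda+vf\in\Theta$ for all small $v>0$. The scores
$$\xi_i=\delta_if(Y_i)/\lambda(Y_i)-\int_0^{Y_i}f$$
are i.i.d. and centred, with $\mathbb E|\xi_i|\le Ch$ and $\mathbb E\xi_i^2\le Ch$. Let $S_n$ be their partial sums. By (1), the likelihood ratio of $\lambda+vf$ to $\lambda$ satisfies $\log L_N\ge vS_N-Cv^2N$. Exactness therefore gives
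$$d_{\rm TV}(Q_\lambda,Q_{\lambda+vf})\le\mathbb E(1-L_N)_+\le v\,\mathbb E|S_N|+\mathbb E\min(1,Cv^2N).$$
As $v\downarrow0$, the left side is asymptotic to $v\sqrt{mh/(2\pi)}$. The last term is $o(v)$ by dominated convergence, since $\min(1,Cv^2N)\le v\sqrt{CN}$. Thus
$$\sqrt{mh/(2\pi)}\le\mathbb E|S_N|.$$

For a martingale $Z$ started at zero, with predictable quadratic variation $\langle Z\rangle$, one has $\mathbb E\sup_n|Z_n|\le C\,\mathbb E\langle Z\rangle_\infty^{1/2}$ [6]. Apply this to the increments of the stopped sum after time $n$, and bound the first $n$ increments in $L^1$. We obtain
$$\mathbb E|S_N|\le Cnh+C\sqrt h\,\mathbb E\sqrt{(N-n)_+}.$$
Divide by $\sqrt h$, let $h\to0$, and then let $n\to\infty$. This gives $m\le0$, a contradiction. $\square$
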